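# Pure Equilibria of Teamwork Games for Every Disjunctive Task: A Three-Branch Replacement Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team whose result depends mostly on its best contributions can divide the work in many ways. We study the teamwork games of López de Aberasturi Gómez, Sierra and Sabater-Mir, with utilities $x_i^{\alpha_i}\sigma(G)$, where $x_i$ is leisure, $\sigma$ is a strictly log-concave evaluation and $G$ is a CES outcome with exponent $\rho$. Their description of equilibria in disjunctive tasks ($\rho>1$) requires that nobody working alone would use more than a fraction $1-1/\rho$ of their time. We remove this requirement and characterise all pure equilibria through three roles: idle, light and heavy. For a class of regular evaluations, which includes the logistic and the identity, each role is available on an explicit interval of outcomes. For general evaluations, we show that the earlier test can fail even under its own hypothesis. Beyond that hypothesis, the largest number of pure equilibria of $n$ identical players under logistic evaluation is of order $3^n$. Recognising equilibrium sets of contributors is weakly NP-hard when $\rho$ is part of the input. For additive and conjunctive tasks, we prove uniqueness among correlated equilibria with almost surely positive outcome.

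## 1. Introduction

People who work in teams can seldom be forced to contribute, and who ends up working depends on the task. Steiner [3] distinguished additive tasks, in which contributions are summed, from conjunctive and disjunctive tasks, in which the weakest or the strongest contributions matter most.

López de Aberasturi Gómez, Sierra and Sabater-Mir [1] turned this taxonomy into *teamwork games*. Contributions are combined by a Constant Elasticity of Substitution (CES) function with exponent $\rho$, and the result is graded by an evaluation function. Their main theoretical result describes the pure Nash Equilibria (NE). It gives uniqueness conditions for $\rho\le1$ and, for $\rho>1$, a test for which sets of players can be the contributors in an equilibrium [1, Proposition 5.3].

The test has a hypothesis, which we call (H): no player working alone would devote more than a fraction $1-1/\rho$ of the turn to the task. It excludes hard assessments and mildly disjunctive tasks, and it fails for some combinations of the parameter values used in [1]. We know of no earlier characterisation that dispenses with it.

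### 1.1. Our contribution

We use the utilities for which [1] computes equilibria, and we let the weight of leisure vary across players.

- **We characterise the pure NE of every disjunctive task, without (H)** (Theorem 4.2). Each assignment of three roles leaves one scalar equation. When the evaluation is *regular*, its domain is an explicit interval. Regularity is exactly the condition that no payoff can have two interior local maxima (Proposition 4.1).
- **We determine what (H) alone implies** (Theorem 5.1). Every family of non-empty sets that contains the singletons is the family of equilibrium sets of some game satisfying (H). The test in [1] is therefore false for general evaluations. We recover it for regular ones.
- **We show that the third role changes the size and difficulty of the problem.**
  - Under (H) there are at most $2^n-1$ pure NE. Without it, for every $\rho>1$, identical players facing a suitable logistic evaluation have at least $(1-o(1))3^n$. This order is optimal for such teams (Theorem 5.2).
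  - Recognising equilibrium sets is weakly NP-hard, even for $\sigma(G)=G$, when $\rho$ and the leisure weight are part of the input (Theorem 5.3).
- **We extend uniqueness for $\rho\le1$ to correlated equilibria** with almost surely positive outcome. For $0<\rho\le1$ we find all correlated equilibria (Theorem 4.1).

Section 2 reviews earlier work and Section 3 presents the model. Section 4 characterises the equilibria, Section 5 examines their variety and complexity, and Section 6 discusses limitations. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Aggregative games and public goods

Bergstrom, Blume and Varian [4] analysed voluntary contributions to an additive public good, and Hirshleifer [5] introduced weakest-link and best-shot goods. Cornes and Hartley [2] treated the CES family. Their analysis of $\rho>1$ under Cobb–Douglas preferences, which is the case $\sigma(G)=G$, is the origin of the test in [1]. The participation threshold, the share functions and the notion of an equilibrium set come from their work. Searching over the aggregate along branches of a replacement correspondence is an older idea; see Novshek [6].

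### 2.2. Potentials and correlated equilibria

Neyman [8] proved that a game with a smooth, strictly concave exact potential on compact convex strategy sets has a unique correlated equilibrium. The potential of a teamwork game is in general only ordinal [7]. Its differences equal payoff differences times a product of factors that depend on the teammates' actions. Abdou et al. [9] study such rescalings in finite games. We adapt Neyman's first-order argument to this structure.

### 2.3. Complexity

He et al. [10] proved that deciding whether a Tullock contest has a pure NE is NP-complete. There the difficulty lies in choosing active players whose shares sum to one. We also encode a number problem in a sum of shares, but our problem stays hard when the active players are given.

## 3. Teamwork games

There are players $\mathcal I=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has expertise $p_i\in(0,1]$ and weight $\beta_i>0$, and devotes a fraction $a_i\in[0,1]$ of a turn of length $\Delta_t$ to the task. Leisure is $x_i=(1-a_i)\Delta_t$ and utility is $x_i^{\alpha_i}\sigma(G)$, with $\alpha_i>0$.

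Put $w_i=\beta_i^{1/\rho}p_i\Delta_t$ and $y_i=a_iw_i$. Up to positive constant factors, the game is

$$
u_i(y)=(w_i-y_i)^{\alpha_i}\sigma(G),\qquad G=\Big(\sum_j y_j^\rho\Big)^{1/\rho},\qquad y_i\in[0,w_i]. \tag{1}
$$

Here $\rho\ne0$, and $G=0$ if $\rho<0$ and some $y_j=0$. Every positive vector $w$ can occur. The task is additive if $\rho=1$, conjunctive if $\rho<1$ and disjunctive if $\rho>1$.

**Definition 3.1 (Evaluation Function [1]).** An evaluation function is a strictly increasing, twice differentiable $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma'^2-\sigma\sigma''>0$ on $(0,\infty)$.

The *opportunity cost* $\omega=\sigma/\sigma'$ is then positive on $(0,\infty)$, and so is its elasticity $\eta(G)=G\omega'(G)/\omega(G)$. We write $\omega(0)$ for the limit at zero.

**Definition 3.2 (Regular Evaluation).** Given $\rho>1$, an evaluation function is *regular* if

$$
\Theta(G)=\frac{G^\rho\,\eta(G)}{\eta(G)+\rho-1}
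$$

is non-decreasing.

If $\eta$ is non-decreasing, then $\sigma$ is regular for every $\rho>1$. This covers $\sigma(G)=G$ and the logistic evaluations of [1], whose irrelevant constant factor we drop:

$$
\sigma(G)=\frac1{1+e^{-\gamma(G-b)}},\qquad \omega(G)=\frac{1+e^{\gamma(G-b)}}{\gamma},\qquad \eta(G)=\gamma G\sigma(G). \tag{2}
$$

**Definition 3.3 (Equilibrium Set and Correlated Equilibrium).** Player $i$ is *active* if $y_i>0$. An *equilibrium set* is the set of active players of a pure NE. A *correlated equilibrium* is a Borel distribution of profiles under which no player gains in expectation by replacing $y_i$ with a measurable function of $y_i$.

A pure NE always exists. Indeed, the continuous function

$$
P(y)=\sigma(G)\prod_j(w_j-y_j)^{\alpha_j} \tag{3}
$$

has a positive maximum. At a maximiser, $u_i(\cdot,y_{-i})$ is a positive multiple of $P(\cdot,y_{-i})$, so nobody gains by deviating.

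## 4. Equilibria in teamwork games

### 4.1. The domain of the replacement correspondence

Let $\rho>1$, and write $Z=\sum_{j\ne i}y_j^\rho$ for the provision by $i$'s teammates. The function $K(G)=G^{\rho-1}\omega(G)$ is an increasing bijection of $(0,\infty)$. For an own contribution $y\in(0,w_i)$,

$$
\frac{\partial\log u_i}{\partial y}=\frac{y^{\rho-1}}{K\big((y^\rho+Z)^{1/\rho}\big)}-\frac{\alpha_i}{w_i-y}. \tag{4}
$$

If $w_i\le\alpha_i\omega(0)$, this is always negative. Such a player never contributes and can be deleted, so for $\rho>1$ we assume there is none. The *standalone value* $\overline G_i\in(0,w_i)$ is then the unique solution of $G+\alpha_i\omega(G)=w_i$. Define

$$
\Gamma_i(y)=K^{-1}\Big(\frac{y^{\rho-1}(w_i-y)}{\alpha_i}\Big),\qquad \zeta_i(y)=\Gamma_i(y)^\rho-y^\rho . \tag{5}
$$

Then **(4) has the sign of $\zeta_i(y)-Z$**. The function $\Gamma_i$ increases strictly up to

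$$
y_i^\circ=w_i(1-1/\rho)
$$

and decreases strictly afterwards, and $\Gamma_i(\overline G_i)=\overline G_i$.

Let $\mathcal B_i(Z)$ be the set of best responses to $Z$, and let $Y_i=\bigcup_{Z\ge0}\mathcal B_i(Z)\setminus\{0\}$. This set does not depend on the teammates' parameters.

**Lemma 4.1.** *Let $\rho>1$.*

1. *$Y_i$ is a compact subset of $(0,\overline G_i]$ containing $\overline G_i$. Each $y\in Y_i$ is a best response to $\zeta_i(y)$ and to no other $Z$.*
2. *Let $y_i^*=\min Y_i$. Then $\zeta_i(y_i^*)>0$, and $0\in\mathcal B_i(Z)$ if and only if $Z\ge\zeta_i(y_i^*)$. If the inequality is strict, then $\mathcal B_i(Z)=\{0\}$.*
3. *$Y_i\cap[y_i^\circ,w_i)$ is empty or an interval ending at $\overline G_i$.*
4. *If $\sigma$ is regular, then $Y_i=[y_i^*,\overline G_i]$, and $\mathcal B_i(\zeta_i(y))=\{y\}$ for $y\in(y_i^*,\overline G_i]$. Moreover, on $(0,\overline G_i]$ the function*
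$$
(w_i-y)^{\alpha_i}\sigma(\Gamma_i(y))-w_i^{\alpha_i}\sigma\big(\zeta_i(y)^{1/\rho}\big) \tag{6}
$$
*has the sign of $y-y_i^*$. In particular, $y_i^*$ is its only root.*

Regularity is the exact condition for the shape of payoff on which [1] and [2] rely.

**Proposition 4.1.** *Fix $\rho>1$. An evaluation function is regular if and only if, for all $w,\alpha>0$ and $Z\ge0$, the function $(w-y)^\alpha\sigma((y^\rho+Z)^{1/\rho})$ has at most one local maximum in $(0,w)$.*

Both statements are proved in Appendix A. We will use three critical outcomes:

$$
G_{-i}^*=\zeta_i(y_i^*)^{1/\rho}\ <\ G_i^*=\Gamma_i(y_i^*)\ \le\ G_i^\circ=\Gamma_i(y_i^\circ).
$$

The hypothesis of [1, Proposition 5.3] is $\rho\alpha_i\omega(\overline G_i)\ge w_i$ for all $i$. Equivalently,

$$
\overline G_i\le y_i^\circ\quad\text{for all } i. \tag{H}
$$

For instance, take the values $\rho=3$, $\alpha_i=\gamma=2$, $b=7$ and $w_i=7$ from [1]. Then $y_i^\circ+\alpha_i\omega(y_i^\circ)=17/3+e^{-14/3}<7$, so (H) fails.

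### 4.2. An example

Take two players with $p_i=0.7$, $\beta_i=1$ and $\Delta_t=10$. Let $\rho=\alpha_i=2$, and use the logistic evaluation with $\gamma=2$ and $b=5-\frac12\log\frac75\approx4.83$.

Here $K(5)=6$, so $\Gamma_i(3)=\Gamma_i(4)=5$, $\zeta_i(3)=16$ and $\zeta_i(4)=9$. At $y=3$, expression (6) equals

$$
16\sigma(5)-49\sigma(4)>16\cdot\tfrac7{12}-\tfrac{49}6>0 .
$$

Also $\overline G_i>4$, because $4+2\omega(4)<7$. Hence $[3,4]\subset Y_i$, and both $(3,4)$ and $(4,3)$ are equilibria. Since $\zeta_i(y)-y^2$ changes sign on $[3,4]$, there is a symmetric equilibrium too.

Thus one set of contributors supports at least three equilibria. In two of them, identical players work for different amounts of time.

### 4.3. Replacement correspondences and Nash equilibria

#### 4.3.1. Additive and conjunctive tasks

For $\rho\le1$ the outcome $G$ is concave in $y$, so $\log P$ is strictly concave on the convex set $\{P>0\}$. Let $y^\dagger$ be its unique maximiser, which is a pure NE.

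**Theorem 4.1.** *Consider game (1) with $\rho\le1$.*

1. *If $\rho=1$, the only correlated equilibrium is the point mass at $y^\dagger$.*
2. *If $0<\rho<1$, the only possible pure NE besides $y^\dagger$ is $0$, which is an NE exactly when $w_i\le\alpha_i\omega(0)$ for all $i$. The correlated equilibria are the lotteries over the pure NE.*
3. *If $\rho<0$, then $0$ is an NE. Any correlated equilibrium with $G>0$ almost surely is the point mass at $y^\dagger$.*

The proof is in Appendix B. Unlike [1, Proposition 5.1], the theorem does not need indifference curves asymptotic to the axes. That condition fails for the logistic evaluation, since $\sigma(0)>0$.

#### 4.3.2. Disjunctive tasks

For $0<G\le G_i^\circ$, let $r_i^-(G)\le y_i^\circ\le r_i^+(G)$ be the solutions of $\Gamma_i(y)=G$, and put $r_i^0(G)=0$. We call the roles $0$, $-$ and $+$ *idle*, *light* and *heavy*. Their shares are $s_i^\epsilon(G)=(r_i^\epsilon(G)/G)^\rho$, and their domains are

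$$
D_i^0=[G_{-i}^*,\infty),\qquad D_i^-=\Gamma_i\big(Y_i\cap(0,y_i^\circ]\big),\qquad D_i^+=\Gamma_i\big(Y_i\cap[y_i^\circ,w_i)\big).
$$

An assignment $\epsilon\in\{0,-,+\}^n$ is *uniform* if it has at least one non-idle player and all non-idle players have the same role.

**Theorem 4.2 (Main Theorem).** *Consider game (1) with any $\rho>1$ and any evaluation function.*

1. *The pure NE are exactly the profiles $y_i=r_i^{\epsilon_i}(G)$, where $\epsilon\in\{0,-,+\}^n$ and*
$$
G\in D(\epsilon):=\bigcap_iD_i^{\epsilon_i},\qquad S_\epsilon(G):=\sum_i s_i^{\epsilon_i}(G)=1. \tag{7}
$$
2. *On $(0,G_i^\circ]$, the share $s_i^-$ is continuous and strictly increasing, and $s_i^+$ is continuous and strictly decreasing. Hence a uniform assignment supports at most one equilibrium.*
3. *If $\sigma$ is regular, the domains are those in Table 1. A uniform assignment then supports an equilibrium if and only if $D(\epsilon)$ is a non-empty interval $[\ell,h]$ and $(S_\epsilon(\ell)-1)(S_\epsilon(h)-1)\le0$.*

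**Table 1.** Domains under a regular evaluation. A dash marks a role that is unavailable or only duplicates the contribution $y_i^\circ$.

| Player | $D_i^-$ | $D_i^+$ |
|---|---|---|
| $\overline G_i\le y_i^\circ$ | $[G_i^*,\overline G_i]$ | – |
| $y_i^*<y_i^\circ<\overline G_i$ | $[G_i^*,G_i^\circ]$ | $[\overline G_i,G_i^\circ]$ |
| $y_i^\circ\le y_i^*$ | – | $[\overline G_i,G_i^*]$ |

*Proof.* By Lemma 4.1(2), the zero profile is not an equilibrium. Take a profile with outcome $G>0$. An idle player faces $Z=G^\rho$, and so is best responding exactly when $G\in D_i^0$. By Lemma 4.1(1), an active player is best responding exactly when $y_i\in Y_i$ and $\Gamma_i(y_i)=G$. This means that $y_i=r_i^\pm(G)$ and $G\in D_i^\pm$ for one of the signs. Finally, these contributions produce the outcome $G$ exactly when the shares sum to one. This proves (1).

Both branches are continuous. Since $r_i^+$ decreases, $s_i^+$ decreases strictly. For the light role, (5) gives

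$$
\Big(\frac{r_i^-(G)}{G}\Big)^{\rho-1}=\frac{\alpha_i\,\omega(G)}{w_i-r_i^-(G)},
$$

and the right side increases strictly. This proves (2).

For (3), apply $\Gamma_i$ to the two parts of $Y_i=[y_i^*,\overline G_i]$. The test then follows from (2) and the intermediate value theorem. ∎

The earlier result is the case in which every player is in the first row.

**Corollary 4.1.** *Let $\rho>1$ and assume (H). There are at most $2^n-1$ pure NE, and the largest pure equilibrium outcome is $\max_i\overline G_i$. If $\sigma$ is also regular, a non-empty $\mathcal J$ is an equilibrium set if and only if*

$$
G^*(\mathcal J):=\max\Big\{\max_{j\in\mathcal J}G_j^*,\ \max_{i\notin\mathcal J}G_{-i}^*\Big\}\le\min_{j\in\mathcal J}\overline G_j,\qquad \sum_{j\in\mathcal J}s_j^-(G^*(\mathcal J))\le1. \tag{8}
$$

*Proof.* All active players are light, $D_j^-\subseteq[G_j^*,\overline G_j]$ and $s_j^-(\overline G_j)=1$. The count, the upper bound on outcomes and (8) follow from Theorem 4.2. The bound is attained when a player with the largest standalone value works alone, because $G_{-i}^*<\overline G_i$ for all $i$. ∎

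### 4.4. Comparison with general public good games

Let $\sigma(G)=G$, as in [2], and drop the player index. By (5), an active player with share $s$ satisfies

$$
y=\frac{ws}{\alpha+s},\qquad G^\rho=w^\rho\chi(s),\qquad \chi(s):=\frac{s^{\rho-1}}{(\alpha+s)^\rho}. \tag{9}
$$

The contributions $\overline G$ and $y^\circ$ correspond to $s=1$ and $s^\circ=\alpha(\rho-1)$. Expression (6) has the sign of

$$
\Big(\frac\alpha{\alpha+s}\Big)^{\alpha\rho}-(1-s), \tag{10}
$$

whose root $s^*\in(0,1)$ corresponds to $y^*$. At $s^\circ$, (10) equals $\rho^{-\alpha\rho}-1+\alpha\rho(1-1/\rho)$. By Bernoulli's inequality, this is positive exactly when $\alpha\rho>1$. We obtain the following.

**Corollary 4.2.** *For $\sigma(G)=G$ and $\rho>1$, player $i$ is in the first row of Table 1 if $\rho\ge1+1/\alpha_i$, in the second if $1/\alpha_i<\rho<1+1/\alpha_i$, and in the third if $\rho\le1/\alpha_i$.*

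If everybody is in the third row, all shares decrease. Of two nested equilibrium sets, the larger then has the higher outcome. This reverses the ordering in [1, Corollary 5.2].

## 5. Results and discussion

Theorem 4.2 is less simple than test (8) in three respects. Its domains need not be intervals, it has three roles, and non-uniform assignments leave an equation to solve. We show that each reflects a real feature of the game.

### 5.1. The effect of the evaluation function

**Theorem 5.1.** *Fix $\rho>1$ and $\alpha>0$. Let $\mathcal F$ be a family of non-empty sets with union $\mathcal I$. The following are equivalent.*

1. *$\mathcal F$ contains all singletons.*
2. *$\mathcal F$ is the family of equilibrium sets of some game (1) with this $\rho$ and all $\alpha_i=\alpha$ that satisfies (H).*

*In (2), the evaluation can be taken smooth and arbitrarily $C^1$-close to a suitable logistic function.*

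The proof is in Appendix D. For $n=3$, let $\mathcal F$ consist of the singletons and the whole team. Test (8) is inherited by non-empty subsets, so it cannot describe this family. Hence Proposition 5.3 and Corollary 5.2 of [1] need an additional assumption on $\sigma$. Regularity suffices, so their conclusions hold under (H) for the logistic evaluations used there.

### 5.2. The number of equilibria

**Theorem 5.2.** *Fix $\rho>1$ and $\alpha>0$. Let $E_n$ be the largest number of pure NE of game (1) over teams of $n$ identical players and logistic evaluations. There is an absolute constant $C_0$ such that*

$$
(1-o(1))\,3^n\le E_n\le C_0\,3^n\qquad(n\to\infty).
$$

Appendix E proves that almost all role assignments can support equilibria in one game. The threshold and steepness of its evaluation depend on $n$.

### 5.3. Recognising equilibrium sets

In [1], a task is accomplished when $G$ reaches a required level $G^{\mathcal T}$.

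**Theorem 5.3.** *Let $\sigma(G)=G$ and $p_i=\Delta_t=1$. The input consists of a common leisure weight $\alpha\in(1,2)$, the exponent $\rho=2/\alpha$ and the weights $\beta_i$, all rational and written in binary. Both of the following problems are NP-hard.*

1. *Given $\mathcal J$, decide whether it is an equilibrium set.*
2. *Given a rational $G^{\mathcal T}$, decide whether some pure NE accomplishes the task.*

The proof is in Appendix F. Under (H), Corollary 4.1 answers both questions by comparing a few explicit numbers. Unless P = NP, no polynomial-time test answers either question once the middle row of Table 1 is allowed.

## 6. Conclusions, limitations, and future work

The pure equilibria of a disjunctive teamwork game are governed by three roles. Hypothesis (H) removes the heavy role, and regularity prevents gaps in the domain of the light one. When both hold, the earlier test is recovered.

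Our analysis has limitations. It concerns utilities of the form (1), while the additive and conjunctive statements of [1] allow other preferences. For disjunctive tasks we treat only pure equilibria, and for an irregular evaluation the set $Y_i$ must be found from a one-player optimisation. The upper bound in Theorem 5.2 is proved only for identical players. The hardness in Theorem 5.3 is weak, and its instances have $\rho$ tending to $1$. We make no claim about which equilibria bandit learners select, which is a natural next question.

## Appendix A. Proof of Lemma 4.1 and Proposition 4.1

Drop the index $i$ and let $v(y,Z)=\log u$. By (5), $\zeta(y)$ has the sign of $w-y-\alpha\omega(y)$. So $\zeta$ is positive on $(0,\overline G)$ and negative on $(\overline G,w)$, and $\mathcal B(0)=\{\overline G\}$. We extend $\zeta$ continuously by $\zeta(0)=0$. By continuity of $u$, the correspondence $\mathcal B$ has non-empty values and a closed graph. It never contains $w$.

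Since (4) decreases strictly in $Z$, the usual decreasing-differences argument gives

$$
Z<Z',\quad y\in\mathcal B(Z),\quad y'\in\mathcal B(Z')\quad\Longrightarrow\quad y'\le y. \tag{A.1}
$$

Indeed, $y'>y$ would imply $0\ge\int_y^{y'}\partial_yv(t,Z)\,dt>\int_y^{y'}\partial_yv(t,Z')\,dt\ge0$.

**Part (1).** A positive best response $y$ to $Z$ satisfies $\zeta(y)=Z\ge0$, so $y\le\overline G$. A limit $y$ of points of $Y$ satisfies $y\in\mathcal B(\zeta(y))$. It is non-zero because $0\notin\mathcal B(0)$. Hence $Y$ is compact.

**Part (2).** As $\zeta$ is bounded above, $0\in\mathcal B(Z)$ for large $Z$. The least such $Z$, say $Z^*$, exists and is positive. By (A.1), $\mathcal B(Z)=\{0\}$ for $Z>Z^*$, and so $\zeta(y^*)\le Z^*$.

Letting $Z\uparrow Z^*$ produces some $y\in Y\cap\mathcal B(Z^*)$. If $\zeta(y^*)<Z^*$, then (A.1) gives $y\le y^*$. This forces $y=y^*$ and contradicts $\zeta(y)=Z^*$. Hence $\zeta(y^*)=Z^*$.

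**Part (3).** Suppose that $y_1\in Y$ and that $\zeta$ decreases strictly on $[y_1,\overline G]$. Then

$$
\mathcal B(\zeta(y))=\{y\}\qquad\text{for all } y\in(y_1,\overline G]. \tag{A.2}
$$

Indeed, a best response to $\zeta(y)$ is at least $y_1$ by (A.1), and it has the same value of $\zeta$ as $y$. Part (3) follows because $\zeta$ decreases strictly on $[y^\circ,w)$.

**Part (4).** Put $o=y/(w-y)$. Logarithmic differentiation of (5) gives $(\eta(\Gamma)+\rho-1)\,y\Gamma'/\Gamma=\rho-1-o$. Therefore

$$
1+\frac{\zeta'(y)}{\rho y^{\rho-1}}
=\frac{\Gamma^\rho}{y^\rho}\cdot\frac{\rho-1-o}{\eta(\Gamma)+\rho-1}
=\Big(1+\frac{\zeta(y)-\Theta(\Gamma)}{y^\rho}\Big)\Big(1-\frac o{\rho-1}\Big). \tag{A.3}
$$

The first factor on the right is positive, since $\Theta(\Gamma)<\Gamma^\rho$. For regular $\sigma$ and $0<y_1<y_2<\overline G$, we claim that

$$
\zeta(y_1)=\zeta(y_2)\ \text{ and }\ \zeta'(y_2)\ge0\quad\Longrightarrow\quad\zeta'(y_1)>0. \tag{A.4}
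$$

At $y_2$ the product in (A.3) is at least one. Its second factor therefore lies in $(0,1)$, and $\zeta(y_2)>\Theta(\Gamma(y_2))$. Equal values of $\zeta$ imply $\Gamma(y_1)<\Gamma(y_2)$. By regularity, both factors are strictly larger at $y_1$, which proves (A.4).

It follows that a point $y_2\in(0,\overline G)$ with $\zeta'(y_2)>0$ is the first point at its level. Otherwise there would be a last earlier point $y_1$ at that level. Between the two, $\zeta$ would lie below the level, giving $\zeta'(y_1)\le0$ and contradicting (A.4).

Now suppose that $0<t_1<t_2<t_3<\overline G$ and $\zeta(t_2)<\ell:=\min\{\zeta(t_1),\zeta(t_3)\}$. Apply the mean value theorem between $t_2$ and the first later point at level $\ell$. It gives $t>t_2$ with $\zeta'(t)>0$ and $0<\zeta(t)<\ell$. That level is already attained in $(0,t_1)$, a contradiction.

So $\zeta$ is quasi-concave on $[0,\overline G]$, and by (A.4) it is constant on no interval. It thus increases strictly up to some $y_0$ and decreases strictly afterwards. The sign of (6) is now determined as follows.

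- If $y\le y_0$, then $v(\cdot,\zeta(y))$ decreases strictly on $[0,y]$, so (6) is negative. In particular, $y^*>y_0$.
- If $y_0<y<y^*$, then $\zeta(y)>Z^*$, so (6) is negative.
- If $y=y^*$, both $0$ and $y$ are best responses, so (6) vanishes.
- If $y>y^*$, then (A.2) applies with $y_1=y^*$, so $y\in Y$ and (6) is positive. ∎

**Proof of Proposition 4.1.** Let $\sigma$ be regular. If $w\le\alpha\omega(0)$, the payoff is decreasing. Otherwise, the shape of $\zeta$ found above allows at most one interior local maximum.

Conversely, suppose that $G_1<G_2$ and $\Theta(G_1)>Z>\Theta(G_2)$. Then $Z<G_1^\rho$, so $y_k=(G_k^\rho-Z)^{1/\rho}$ is positive for $k=1,2$. With $G=(y^\rho+Z)^{1/\rho}$, put $m(y)=K(G)/y^{\rho-1}$. Then

$$
\frac{ym'(y)}{m(y)}=\frac{(\eta(G)+\rho-1)(\Theta(G)-Z)}{G^\rho},
$$

so $m'(y_1)>0>m'(y_2)$. Choose $t\in(y_1,y_2)$ and $c$ with $m(t)>c>\max\{m(y_1),m(y_2)\}$.

For $w=c\alpha$, (4) has the sign of $c-y/\alpha-m(y)$. For large $\alpha$, this is positive at $y_1$, negative at $t$, positive at $y_2$ and negative near $w$. There are therefore two interior local maxima. ∎

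## Appendix B. Proof of Theorem 4.1

For $\rho<0$, no single deviation from $0$ changes $G$, so $0$ is an NE. For $\rho>0$, it is an NE exactly when each log-concave function $(w_i-y)^{\alpha_i}\sigma(y)$ is maximised at zero. This means $w_i\le\alpha_i\omega(0)$ for all $i$. Lotteries over pure NE are always correlated equilibria.

Now take a correlated equilibrium, with $G>0$ almost surely if $\rho<0$. By testing rational deviations and using continuity, we see that almost every recommendation $y_i$ maximises $i$'s conditional expected payoff. In particular $y_i<w_i$ almost surely, since $w_i$ pays zero and $w_i/2$ pays a positive amount.

**Difference quotients.** Fix $y_i<w_i$. For small feasible steps $t>0$, the quotients $[u_i(y_i\pm t,y_{-i})-u_i(y)]/t$ are bounded below, uniformly in $y_{-i}$. For upward steps, this holds because $\sigma(G)$ is bounded and does not fall. For downward steps, $G$ falls by at most $tG/y_i$, by monotonicity and homogeneity, and $\sigma$ is Lipschitz on bounded sets. So Fatou's lemma applies to the conditional expectations.

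**Zero contributions when $0<\rho<1$.** At $y_i=0$, the upward quotient tends to $+\infty$ wherever $G>0$. Thus the event $\{y_i=0,\ G>0\}$ is null, and a zero recommendation reveals that $y=0$. If $y=0$ has positive probability, it is therefore an NE. If $y\neq0$ has positive probability, conditioning on it leaves a correlated equilibrium. For all $\rho<1$, we may now assume that every $y_i$ is positive almost surely.

**The main inequality.** Define

$$
X_i=(y_i^\dagger-y_i)\,\frac{\partial_iu_i(y)}{(w_i-y_i)^{\alpha_i}}
=(y_i^\dagger-y_i)\Big(\sigma'(G)\,\partial_iG-\frac{\alpha_i\sigma(G)}{w_i-y_i}\Big).
$$

The multiplier of $\partial_iu_i$ depends only on $y_i$. Deviating towards $y_i^\dagger$ and applying Fatou's lemma gives $\mathbb E[X_i\mid y_i]\le0$.

If $y_i\le y_i^\dagger$, then $X_i\ge-\alpha_i\sigma(G)$. Otherwise $X_i\ge-G\sigma'(G)$, because $y_i\partial_iG\le G$. Each $X_i$ is thus bounded below, and $\mathbb E\sum_iX_i\le0$.

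Wherever $P(y)>0$, concavity gives

$$
\sum_iX_i=\sigma(G)\,\nabla\log P(y)\cdot(y^\dagger-y)\ \ge\ \sigma(G)\log\frac{P(y^\dagger)}{P(y)},
$$

which is positive unless $y=y^\dagger$. If $P>0$ almost surely, it follows that $y=y^\dagger$ almost surely.

The only remaining possibility is an atom at $y=0$ when $\rho=1$ and $\sigma(0)=0$. There $\sum_iX_i\ge0$, so the distribution is supported on $\{0,y^\dagger\}$. A player with $y_i^\dagger>0$ who is told to play zero would then know that the payoff is zero, and would deviate. So there is no such atom. ∎

## Appendix C. Steep logistic evaluations

**Lemma C.1.** *Let $\rho>1$, let $\sigma$ be logistic, and let $0<y\le G=\Gamma_i(y)$. If $\gamma\omega(G)\ge4\rho$ and $\gamma y^\rho G^{1-\rho}\ge2\rho\log(4\rho)$, then $y_i^*<y\le\overline G_i$.*

*Proof.* Since $\zeta_i(y)\ge0$, we have $w_i>\alpha_i\omega(0)$ and $y\le\overline G_i$. Put $t=G-\zeta_i(y)^{1/\rho}$. Concavity of $z^{1/\rho}$ gives $t\ge y^\rho G^{1-\rho}/\rho$. By (2),

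$$
\omega(G-t/2)\le\frac1\gamma+e^{-\gamma t/2}\omega(G)\le\frac{\omega(G)}{2\rho}.
$$

Integrating $1/\omega$ over $[G-t,G-t/2]$, we obtain

$$
\log\frac{\sigma(G)}{\sigma(G-t)}\ge\frac{\rho t}{\omega(G)}\ge\frac{y^\rho}{K(G)}=\frac{\alpha_iy}{w_i-y}>\alpha_i\log\frac{w_i}{w_i-y}.
$$

So (6) is positive, and Lemma 4.1(4) applies. ∎

## Appendix D. Proof of Theorem 5.1

**(2) implies (1).** Let $j$ be active in an equilibrium with outcome $G$. Under (H), $G\le\overline G_j$. Also $G\ge G_{-i}^*$ for idle $i$, and $G\ge G_i^*>G_{-i}^*$ for active $i$. Hence $\overline G_j\ge G_{-i}^*$ for all $i$, and $j$ working alone is an equilibrium.

For the converse, we first make every non-empty set an equilibrium set and then remove the unwanted ones.

**Step 1: a logistic game.** Put $y=n^{-1/\rho}$, and choose $w>2$ with $2/(w-2)<(\rho-1)/2$. For large $\gamma$, choose $b$ so that $\omega(1)=y^{\rho-1}(w-y)/\alpha$. With all $w_i=w$, this gives $\Gamma_i(y)=1$.

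As $\gamma\to\infty$ we have $\omega(2)\to\infty$, so eventually $\overline G_i<2$. Fix $\gamma$ so large that this holds and Lemma C.1 applies to $y$. Then

$$
\frac{\overline G_i}{w_i-\overline G_i}<\frac{\rho-1}2\quad\text{for all }i, \tag{D.1}
$$

which implies (H) strictly. Moreover, $\sum_is_i^-(G)=1$ has a root $G_{\mathcal I}$ at which (6) is positive for every player's contribution. By continuity and strict monotonicity of the shares, these properties persist on an open neighbourhood of $(w,\dots,w)$.

For non-empty $\mathcal J$, the sum $\sum_{j\in\mathcal J}s_j^-$ is at most one at $G_{\mathcal I}$ and at least one at $\min_{\mathcal J}\overline G_j$. It equals one at a unique $G_{\mathcal J}$ between these values. The corresponding profile $y^{\mathcal J}$ satisfies $y_j^*<y_j^{\mathcal J}\le\overline G_j$ for $j\in\mathcal J$. Also $G_{\mathcal J}\ge G_{\mathcal I}>G_{-i}^*$ for all $i$. By Lemma 4.1, $y^{\mathcal J}$ is a strict equilibrium.

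The root $r_j^-(G)$ decreases strictly in $w_j$. So $G_{\mathcal J}$ is continuous in the vector $(w_i)$, strictly increasing in $w_j$ for $j\in\mathcal J$, and independent of the other coordinates. For $\mathcal J\ne\mathcal J'$, the condition $G_{\mathcal J}=G_{\mathcal J'}$ therefore defines a closed set with empty interior. Fix $(w_i)$ so that all the $G_{\mathcal J}$ are distinct.

**Step 2: perturbing the evaluation.** Take a smooth, even, compactly supported $\psi$ with $\psi''\le1=\psi''(0)$. To obtain one, integrate $\varphi(x)-\frac12\varphi(x-\frac12)-\frac12\varphi(x+\frac12)$ twice, where $\varphi$ is a smooth even bump supported in $(-\frac14,\frac14)$ with $0\le\varphi\le1=\varphi(0)$.

With $L=\log\sigma$ and $\theta\in(0,1)$, put

$$
\log\tilde\sigma(G)=L(G)+(1-\theta)\,\delta^2\sum_{\emptyset\ne\mathcal J\notin\mathcal F}|L''(G_{\mathcal J})|\ \psi\Big(\frac{G-G_{\mathcal J}}\delta\Big).
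$$

For fixed $\theta$ and small $\delta$, the supports are disjoint and avoid zero and all the other outcomes $G_{\mathcal J}$. Also $(\log\tilde\sigma)'>0>(\log\tilde\sigma)''$. So $\tilde\sigma$ is a smooth evaluation function, and it tends to $\sigma$ in $C^1$ as $\delta\to0$.

Since $\psi'(0)=0$, the opportunity cost is unchanged at every $G_{\mathcal J}$. The standalone values $G_{\{i\}}$ are therefore unchanged, and (H) still holds. The shares at $G_{\mathcal J}$ are unchanged as well. By Theorem 4.2, $y^{\mathcal J}$ is the only candidate equilibrium with active set $\mathcal J$.

**Step 3: checking the candidates.** If $\mathcal J\notin\mathcal F$, it has at least two members, so some $j\in\mathcal J$ has share at most $1/2$. The new elasticity at $G_{\mathcal J}$ is $\theta\eta(G_{\mathcal J})$. At $y=y_j^{\mathcal J}$, identity (A.3) gives

$$
1+\frac{\tilde\zeta_j'(y)}{\rho y^{\rho-1}}\ge\frac{2(\rho-1-o)}{\theta\eta(G_{\mathcal J})+\rho-1}.
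$$

By (D.1), $o<(\rho-1)/2$. We can thus fix $\theta$, independently of $\delta$, so that the right side exceeds one for all these $\mathcal J$. Then $y_j^{\mathcal J}$ is a strict local minimum of $j$'s payoff, so $\mathcal J$ is not an equilibrium set.

If $\mathcal J\in\mathcal F$, then $\tilde\sigma=\sigma$ on a fixed neighbourhood of $G_{\mathcal J}$ for all small $\delta$. Small deviations from $y^{\mathcal J}$ keep their old payoffs. By strictness and compactness, all other deviations lose at least a fixed amount in the logistic game. They remain unprofitable for small $\delta$. ∎

## Appendix E. Proof of Theorem 5.2

**Lower bound.** Let all $w_i=1$. Let $\lambda^\circ$ be the maximum of $y^{\rho-1}(1-y)$, and let $a_-(\lambda)\le a_+(\lambda)$ be the roots of $y^{\rho-1}(1-y)=\lambda$. The continuous function $M=a_-^\rho+a_+^\rho$ tends to $1$ as $\lambda\to0$, while

$$
M(\lambda^\circ)=2(1-1/\rho)^\rho<2/e<0.8 .
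$$

Fix $0<\lambda_1<\lambda_2<\lambda^\circ$ with $M(\lambda_1)>0.9$ and $M(\lambda_2)<0.8$.

Given $n$, set $b^\rho=0.85\,n/3$. As $\gamma\to\infty$, $K(G)$ tends to zero for $G<b$ and to infinity for $G>b$. So $G(\lambda):=K^{-1}(\lambda/\alpha)$ tends to $b$ uniformly on $[\lambda_1,\lambda_2]$. On this interval, $\omega(G(\lambda))=\lambda/(\alpha G(\lambda)^{\rho-1})$ and $a_\pm(\lambda)$ stay bounded away from zero. Fix $\gamma$ so large that, throughout the interval, the two inequalities of Lemma C.1 hold for $y=a_\pm(\lambda)$ and

$$
0.82\,n/3<G(\lambda)^\rho<0.88\,n/3 .
$$

Take any assignment with $k_-$ light and $k_+$ heavy players, where both numbers lie in $[0.98\,n/3,\ 1.02\,n/3]$. The sum $k_-a_-^\rho+k_+a_+^\rho$ exceeds $0.882\,n/3$ at $\lambda_1$ and is below $0.816\,n/3$ at $\lambda_2$. Hence it equals $G(\lambda)^\rho$ at some intermediate $\lambda$.

There $a_\pm\le G(\lambda)=\Gamma_i(a_\pm)$, so the active players are best responding by Lemmas C.1 and 4.1. The idle players are too, because $G(\lambda)=\Gamma_i(a_-)>G_i^*>G_{-i}^*$.

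Different assignments give different equilibria, since $0<a_-<y_i^\circ<a_+$. By the law of large numbers, $(1-o(1))3^n$ assignments meet the restrictions on $k_\pm$.

**Upper bound.** The real exponential field is o-minimal [12]. In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components [13, Chapter 3]. The sets

$$
\{G\in(0,G_i^\circ]:\ k_-s_i^-(G)+k_+s_i^+(G)=1\}
$$

form such a family, with real parameters $k_-,k_+,w,\alpha,\rho,\gamma,b$.

For non-negative integers $k_\pm$, none of these sets contains an interval. If $k_+=0$, this follows from Theorem 4.2(2). If $k_+\ge1$, the left side is real analytic on $(0,G_i^\circ)$ and tends to infinity as $G\to0$. So every assignment supports at most $C_0$ equilibria, for an absolute $C_0$. ∎

## Appendix F. Proof of Theorem 5.3

We reduce from PARTITION, which is NP-complete [11]: given positive integers $c_1,\dots,c_m$, decide whether $\sum_i\epsilon_ic_i=0$ for some signs $\epsilon_i=\pm1$. Put

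$$
N=m+1,\qquad C=\sum_ic_i,\qquad \alpha=2-\frac1N,\qquad \rho=\frac2\alpha,\qquad \delta=\frac1{ANC^2},
$$

where $A$ is a sufficiently large absolute integer. All implied constants below are absolute. The players are $0,1,\dots,m$, with $\beta_0=1$ and $\beta_i=1+\delta^2c_i^2/(4N)$. Note that $w_i^\rho=\beta_i$.

**Admissible shares.** Here $s^\circ=1/N$. By (10), $(\alpha+s^*)^2=2\alpha+s^*$, so

$$
s^*=\tfrac12\big(1+\sqrt{9-4/N}\big)-\alpha\le\frac2{3N}.
$$

Hence every share $(1+x)/N$ with $|x|\le1/3$ lies in $[s^*,1]$ and corresponds to a contribution in $Y_i$.

**A change of variable.** For $x>-1$, let $\Lambda(x)=\log\big[\chi(1/N)/\chi((1+x)/N)\big]$. Then $\Lambda(0)=0$ and

$$
\Lambda'(x)=\frac{x}{(1+x)(2N+x)} .
$$

Thus $\xi=\operatorname{sgn}(x)\sqrt{4N\Lambda(x)}$ is an increasing homeomorphism from $(-1,\infty)$ onto $\mathbb R$. Its inverse satisfies $X(\xi)=\xi+O(\xi^2)$ near zero, uniformly in $N$.

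Put $d_i=\sqrt{4N\log\beta_i}$. Then $d_0=0$, and $d_i=\delta c_i+O(\delta^2c_i^2)\ge\delta/2$ for $i\ge1$. By (9), an active player with share $(1+X(\xi_i))/N$ satisfies $\Gamma_i(y_i)=G$ exactly when

$$
\xi_i^2=d_i^2+\tau(G),\qquad \tau(G):=4N\log\frac{\chi(1/N)}{G^\rho}. \tag{F.1}
$$

**Claim.** *Suppose that $\tau(G_0)=\theta^2$ with $\delta/(8N)\le\theta\le\delta/(4N)$. Every pure NE with $G\ge G_0$ has all $N$ players active. Such an NE exists if and only if the PARTITION instance has a solution.*

If $G\ge G_0$, then (F.1) gives $|\xi_i|\le d_i+\theta$ for each active player. For large $A$, the sum of $|X(\xi_i)|$ over these players is below $1/3$. Their shares sum to one, so the numbers $1+X(\xi_i)$ sum to $N$. This forces all players to be active, with $\sum_iX(\xi_i)=0$.

For player $0$, (F.1) now gives $\tau(G)=\xi_0^2$ with $|\xi_0|\le\theta$. So, for some signs $\epsilon_i$, the number $\xi_0$ is a zero of

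$$
F_\epsilon(\xi_0)=X(\xi_0)+\sum_{i=1}^mX\Big(\epsilon_i\sqrt{d_i^2+\xi_0^2}\Big).
$$

Conversely, a zero in $[-\theta,\theta]$ gives admissible shares that sum to one and satisfy (F.1) at a common $G\ge G_0$. By Theorem 4.2, they form an equilibrium.

On $[-\theta,\theta]$ we have $0\le\sqrt{d_i^2+\xi_0^2}-d_i\le\theta^2/\delta$ for $i\ge1$. Therefore

$$
\Big|F_\epsilon(\xi_0)-\xi_0-\delta\sum_i\epsilon_ic_i\Big|\le\frac{m\theta^2}\delta+O(\delta^2C^2)\le\frac\theta4+O\Big(\frac{\theta}{A}\Big)\le\frac\theta2 .
$$

A zero forces $\delta\,|\sum_i\epsilon_ic_i|\le3\theta/2<\delta$, so this integer sum vanishes. If the sum vanishes, then $F_\epsilon(-\theta)<0<F_\epsilon(\theta)$, and a zero exists. This proves the claim.

**Completing the reductions.** For problem (2), choose a rational $G^{\mathcal T}=G_0$ as in the claim.

For problem (1), add one player of rational weight $\beta$ and take $\mathcal J=\{0,\dots,m\}$. By Lemma 4.1(2) and (9), idleness is a best response for this player exactly when $G\ge G_0$, where $G_0^\rho=\beta(1-s^*)\chi(s^*)$. Choose $\beta$ so that this $G_0$ is as in the claim. Then $\mathcal J$ is an equilibrium set exactly when the PARTITION instance has a solution.

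In both cases, the allowed values of $\log G_0^\rho$ fill an explicit interval of length $3\delta^2/(256N^3)$. A suitable rational $G^{\mathcal T}$ or $\beta$ is found by evaluating square roots, logarithms and exponentials to $O(\log(NC))$ bits. The reductions therefore run in polynomial time. ∎
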